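# Can Two Bernstein Bounds Justify Variance-Based Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

The in-distribution guarantee for between-domain variance regularization bounds the risk by the regularized empirical loss plus in-domain terms. Its existing proof concentrates the pooled sample variance and the sample variance of every domain, using both tails of an inequality for self-bounding functions. We show that none of these variances needs to be concentrated. Bernstein's inequality, applied to the loss and to one auxiliary variable, gives the theorem with all its stated constants. It also gives a bound whose confidence parameter and remainder do not depend on the number of domains. The same variable yields the uniform equivalence between the regularizer and group distributionally robust optimization.

## 1 Introduction

Penalizing differences among domain risks is a common approach to domain generalization. Krueger et al. [6] penalize the variance of these risks, and Xie et al. [10] penalize their standard deviation. The paper [1] weights the domains by their empirical frequencies. Its main result [1, Theorem 1] is a generalization bound for the weighted objective. In this work, we give a simpler proof of that bound.

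Let a domain $e$ be drawn from $Q_0$ and, given $e$, let a data point $\mathbf z$ be drawn from $P_e$. Thus $\mathbf z\sim P_0=\int P_e\,Q_0(\mathrm de)$. An i.i.d. sample from $P_0$ with its domain labels consists of $m$ independent copies of $(e,\mathbf z)$. We write $\hat{\mathbb E}$ for the average over these copies. The observed domains are $e_1,\dots,e_n$. Domain $e_i$ contains the points $\mathbf z_{i,1},\dots,\mathbf z_{i,m_i}$ and has weight $\hat q_i=m_i/m$.

Let $\mathcal F$ be a class of losses with values in $[0,M]$. For $f\in\mathcal F$, the population quantities are

$$
R(f)=\mathbb E[f(\mathbf z)],\qquad R(f|e)=\mathbb E[f(\mathbf z)|e],\qquad V(f)=\mathrm{Var}(f(\mathbf z)),
$$

$$
V_{in}(f|e)=\mathrm{Var}(f(\mathbf z)|e),\qquad V_{out}(f)=\mathrm{Var}(R(f|e)).
$$

The empirical quantities are

$$
\hat R(f|e_i)=\frac1{m_i}\sum_{j=1}^{m_i}f(\mathbf z_{i,j}),\qquad
\hat R(f)=\sum_{i=1}^n\hat q_i\hat R(f|e_i),\qquad
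\hat V_{out}(f)=\sum_{i=1}^n\hat q_i\big(\hat R(f|e_i)-\hat R(f)\big)^2 .
$$

The objective studied in [1] is $\hat R(f)+\lambda\sqrt{\hat V_{out}(f)}$.

The only earlier proof of its guarantee that we know is the one in [1]. After applying Bernstein's inequality, that proof passes from $V(f)$ to the pooled sample variance. It decomposes the latter and then passes from each in-domain sample variance back to $V_{in}(f|e_i)$. These passages use the two tails of Maurer and Pontil [9, Theorem 10]. That theorem rests on a fourth-moment lemma and on concentration for self-bounding functions, proved by the entropy method [8].

We instead compare $V(f)$ directly with

$$
W(f)=\hat V_{out}(f)+\sum_{i=1}^n\hat q_iV_{in}(f|e_i).
$$

The closest earlier argument is due to Audibert, Munos and Szepesvári [2, Theorem 1]. For ungrouped data, they apply Bernstein-type bounds to a variable and to its centered square, and then solve a quadratic inequality. See [7] for a recent development of this approach. We borrow their scheme. Our contribution is a replacement for the centered square that handles all the domains at once. The covering argument is standard and follows [1].

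The results are as follows.

- Theorem 1 of [1] follows, as stated, from two applications of Bernstein's inequality (Section 3.1).
- The same auxiliary variable proves the uniform optimization equivalence [1, Theorem 4], with a smaller failure probability (Section 3.2).
- The generalization bound has a version whose confidence parameter and remainder are free of $n$ (Section 4).

The complete proof of the main theorem consists of Section 2 and Appendix A.

## 2 Preliminaries

This section contains the two ingredients of the proof. Section 2.1 recalls Bernstein's inequality, and Section 2.2 introduces the auxiliary variable.

### 2.1 Second moments bound sample averages

Let $b,\lambda>0$ and $s\ge0$. Suppose $Z_1,\dots,Z_m$ are independent, with $Z_l\le b$, $\sum_l\mathbb EZ_l=0$ and $\sum_l\mathbb EZ_l^2\le ms^2$. Bernstein's inequality states that

$$
P\Big(\frac1m\sum_{l=1}^mZ_l>\lambda s+\frac{b\lambda^2}{6}\Big)\le\exp(-m\lambda^2/2).\tag{1}
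$$

For completeness, we include the textbook proof [3, Chapter 2]. The case $s=0$ is trivial, so let $s>0$. The function $(\exp(x)-1-x)/x^2$ is increasing. On $[0,3)$ it is at most $1/(2-2x/3)$, because $k!\ge2\cdot3^{k-2}$ for $k\ge2$. Take $\theta=\lambda/(s+b\lambda/3)$, so that $1-\theta b/3=\theta s/\lambda>0$. Then

$$
\exp(\theta Z_l)\le1+\theta Z_l+\frac{\theta\lambda}{2s}Z_l^2,
\qquad\text{hence}\qquad
\mathbb E\exp\Big(\theta\sum_lZ_l\Big)\le\exp(m\theta\lambda s/2).
$$

Markov's inequality gives (1).

### 2.2 One variable carries both variance components

Fix $f$ with values in $[0,1]$, and abbreviate

$$
X=f(\mathbf z),\quad \mu=R(f),\quad r=R(f|e),\quad v=V_{in}(f|e),\quad a=r-\mu,\quad \Delta=R(f)-\hat R(f).
$$

Define

$$
Y=(X-\mu)^2-(X-r)^2+v\;=\;a^2+v+2a(X-r).\tag{2}
$$

The first expression shows that $Y\ge-1$. The second shows that *within each domain, $Y$ is affine in the loss.*

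**Population moments.** Given $e$, the variable $X-r$ has mean zero and variance $v$. Hence $\mathbb E[Y|e]=a^2+v=\mathbb E[(X-\mu)^2|e]\le1$, and

$$
\mathbb E[Y^2|e]=(a^2+v)^2+4a^2v\le2(a^2+v)^2\le2(a^2+v).
$$

Taking expectations gives

$$
\mathbb EY=V(f),\qquad \mathbb EY^2\le2V(f).\tag{3}
$$

**Sample average.** Since $Y$ is affine in $X$, averaging it over domain $e_i$ amounts to substituting $\hat R(f|e_i)$ for $X$ in (2). Dropping the subtracted square gives

$$
\hat{\mathbb E}Y\le\sum_{i=1}^n\hat q_i\Big[\big(\hat R(f|e_i)-\mu\big)^2+V_{in}(f|e_i)\Big]=W(f)+\Delta^2.\tag{4}
$$

## 3 Variance-Based Regularization

We now state the two guarantees. As in [1], $N(\mathcal F,\epsilon,\|\cdot\|_\infty)$ denotes the smallest size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\epsilon$ in the supremum norm. We take covering numbers to be finite, since otherwise the statements are vacuous.

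### 3.1 Generalization

**Theorem 1 ([1], Theorem 1).** *Let the sample be i.i.d., with $n\ge2$. For $0<\delta<1$, put*

$$
N_\epsilon=N(\mathcal F,\epsilon,\|\cdot\|_\infty),\qquad t=\log\frac{(n+2)N_\epsilon}{\delta},\qquad\lambda=\sqrt{\frac{2t}{m-1}}.
$$

*With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\begin{aligned}
R(f)\le{}&\hat R(f)+\lambda\sqrt{\hat V_{out}(f)}+\sum_{i=1}^n\lambda\sqrt{\frac{(m_i-1)V_{in}(f|e_i)}{m}}\\
&+\sum_{i=1}^n\frac{\sqrt{(m-1)m_i}\,M\lambda^2}{\sqrt{m(m_i-1)}}+\frac{(4m-1)M\lambda^2}{3m}\\
&+\Big(2+\lambda+\sum_{i=1}^n\lambda\sqrt{\frac{m_i-1}{m}}\Big)\epsilon .
\end{aligned}\tag{5}
$$

If some $m_i=1$, the right side is read as $+\infty$. The proof is in Appendix A.

**Sketch of Proof:** Applying (1) to $X$ bounds $\Delta$ in terms of $\sqrt{V(f)}$. Applying (1) to $Y$, with (3) and (4), bounds $\sqrt{V(f)}$ in terms of $\sqrt{W(f)}$. For a fixed $f$, the two bounds give $\Delta\le\lambda\sqrt{W(f)}+2M\lambda^2$. We then split the square root and pass to a cover.

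**What has been removed?** The proof in [1] uses $n+2$ deviation events for each function, and $n+1$ of them concern sample variances. Ours uses two events, both about ordinary averages over the whole sample. It needs no self-bounding inequality, no entropy method and no conditioning on the domain sizes. Its only concentration tool is (1), which [1] also uses.

**Why not use the centered square?** Substituting the argument of [2] for that of [9] in the original proof would still produce the in-domain sample variances. A further upper-tail estimate would be needed to eliminate them. In (2), the $X^2$ terms cancel, so these statistics never appear.

### 3.2 Optimization

The variable (2) also controls $\hat V_{out}(f)$ from below, which is what the equivalence with distributionally robust optimization requires. Consider the uncertainty region

$$
\mathcal Q_{\alpha,\rho}(\hat{\boldsymbol q})=\Big\{\boldsymbol q:\ q_i\ge\alpha,\ \ \sum_iq_i=1,\ \ \sum_i\frac{(q_i-\hat q_i)^2}{\hat q_i}\le2\rho\Big\}.
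$$

In this subsection, $Q_0$ is supported on $n\ge2$ training domains, so the counts are multinomial, as in the proof in [1]. The quantity called $V'_{out}(f)$ there is then $V_{out}(f)$. Unobserved domains are omitted from empirical sums.

**Theorem 2 (cf. [1], Theorem 4).** *Let $\alpha\le0$, $\tau>0$, $0<\eta<1$ and $0<\gamma<1/n$. Put $w=(1-\eta)\tau$ and*

$$
\mathcal F_{\tau,\eta}=\{f\in\mathcal F:\ V(f)\ge\tau,\ \ V_{in}(f|e_i)\le\eta V(f)\text{ for all }i\},
$$

$$
N_{\tau,\eta}=N\big(\mathcal F_{\tau,\eta},\sqrt{w/10},\|\cdot\|_\infty\big),\qquad
\rho'=\frac{V_{out}(f)}{16M^2}\Big(\frac{\alpha}{1-(n-1)\gamma}-1\Big)^2,
$$

$$
p=\exp\Big(-\frac{mw(1-\eta)}{32M^2}+\frac1{16}\Big)+\binom{m+n-1}{n-1}\exp\Big(-\frac{mw^2}{M^4}\Big).
$$

*Outside an event of probability at most $N_{\tau,\eta}\,p$, the following holds. If $\hat q_i>\gamma$ for all $i$, then every $f\in\mathcal F_{\tau,\eta}$ satisfies*

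$$
\max_{\boldsymbol q\in\mathcal Q_{\alpha,\rho'}(\hat{\boldsymbol q})}\sum_{i=1}^nq_i\hat R(f|e_i)=\hat R(f)+\sqrt{2\rho'\hat V_{out}(f)}.\tag{6}
$$

The proof is in Appendix B. The quantity $p$ in [1] contains $n$ further positive terms, so Theorem 2 implies the result there. Expansions of this kind go back to Duchi and Namkoong [4] at the sample level and to [10] at the domain level.

**The covering step.** The proof in [1] uses $\hat V_{out}(f)\ge\hat V_{out}(g)-\epsilon^2$ when $\|f-g\|_\infty\le\epsilon$. This can fail. For example, take two equally weighted domains with risks $(0,1)$ for $g$ and $(\epsilon,1-\epsilon)$ for $f$, where $0<\epsilon<1/2$. We use the triangle inequality for $\sqrt{\hat V_{out}}$ instead, and keep the same covering radius.

## 4 General Version

The factor $n+2$ in $t$ and the $n$ remainder terms in (5) come from treating the domains separately. Our argument needs neither, and it does not need identically distributed labels.

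**Theorem 3.** *Suppose the $m$ labelled points are independent, each point has law $P_e$ given its label $e$, and the $m$ label distributions average to $Q_0$. For $0<\delta<1$, put $\lambda_0=\sqrt{2\log(2N_\epsilon/\delta)/m}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
R(f)\le\hat R(f)+\lambda_0\sqrt{\hat V_{out}(f)+\sum_{i=1}^n\hat q_iV_{in}(f|e_i)}+2M\lambda_0^2+(2+\sqrt2\lambda_0)\epsilon .
$$

*Theorem 1 also holds under this sampling assumption.*

The assumption covers i.i.d. sampling, as well as designs with fixed domain sizes and $Q_0(\{e_i\})=m_i/m$. The displayed bound remains finite when some domains contain a single point. The proof is in Appendix C.

## 5 Conclusion

Replacing the squared in-domain residual by its conditional mean turns the centered square of the loss into a variable that is affine within each domain. With this variable, the generalization guarantee of [1] reduces to two Bernstein bounds and a quadratic inequality. Like the original, the guarantee concerns in-distribution risk and involves the population in-domain variances.

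## References

[1] Anonymous. Can variance-based regularization improve domain generalization? Submitted to NeurIPS, 2022.

[2] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[4] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20, 2019. arXiv:1610.02581.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

[7] D. Martinez-Taboada and A. Ramdas. Sharp empirical Bernstein inequalities for the variance of bounded random variables. *ICML*, 2026. arXiv:2505.01987.

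[8] A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures & Algorithms*, 29:121–138, 2006.

[9] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009. arXiv:0907.3740.

[10] C. Xie, H. Ye, F. Chen, Y. Liu, R. Sun and Z. Li. Risk variance penalization. arXiv:2006.07544, 2020.

## A Proof of Theorem 1

**Step 1.** For any fixed $f$ and any fixed $\lambda>0$, with probability at least $1-2\exp(-m\lambda^2/2)$,

$$
R(f)\le\hat R(f)+\lambda\sqrt{W(f)}+2M\lambda^2.\tag{7}
$$

**Proof:** Rescale so that $M=1$. We may assume $\lambda\le1$, since otherwise (7) is trivial. Put $\sigma=\sqrt{V(f)}\le1/2$.

Apply (1) to $\mu-X$ with $(s,b)=(\sigma,1)$. By (3), we may also apply it to $\sigma^2-Y$ with $(s,b)=(\sqrt2\sigma,5/4)$. Using (4), we obtain with the required probability

$$
\Delta\le\lambda\sigma+\frac{\lambda^2}6
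\qquad\text{and}\qquad
\sigma^2\le W(f)+\Delta^2+\sqrt2\lambda\sigma+\frac{5\lambda^2}{24}.\tag{8}
$$

If $\Delta\le0$, then (7) holds. Otherwise, the first inequality gives $\Delta^2\le4\lambda^2/9$. Completing the square in the second gives

$$
\Big(\sigma-\frac{\lambda}{\sqrt2}\Big)^2\le W(f)+\Big(\frac49+\frac5{24}+\frac12\Big)\lambda^2\le W(f)+\frac76\lambda^2 .
$$

Since $\sqrt{1/2}+\sqrt{7/6}<11/6$, we get $\sigma\le\sqrt{W(f)}+11\lambda/6$. Substituting this into the first inequality of (8) proves (7). $\square$

**Step 2.** Inequality (7) implies the theorem.

**Proof:** Let $\lambda$ be as in the theorem. Apply Step 1 to each member of a minimal $\epsilon$-cover, with parameter $\lambda_0=\sqrt{2\log(2N_\epsilon/\delta)/m}\le\lambda$. This parameter is deterministic even if $n$ is random. By a union bound, with probability at least $1-\delta$, (7) holds on the cover with $\lambda_0$, and hence with $\lambda$.

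Define

$$
S(f)=\sqrt{\hat V_{out}(f)}+\sum_{i=1}^n\sqrt{\frac{(m_i-1)V_{in}(f|e_i)}m}.
$$

Subadditivity of the square root and $V_{in}\le M^2/4$ give $\sqrt{W(f)}\le S(f)+nM/(2\sqrt m)$. Also $1/\sqrt m\le\lambda$, and $2+n/2\le n+1$ because $n\ge2$. So every $g$ in the cover satisfies

$$
R(g)\le\hat R(g)+\lambda S(g)+(n+1)M\lambda^2 .
$$

Given $f\in\mathcal F$, choose such a $g$ with $\|f-g\|_\infty\le\epsilon$. The maps $\sqrt{\hat V_{out}(\cdot)}$ and $\sqrt{V_{in}(\cdot|e_i)}$ are seminorms bounded by $\|\cdot\|_\infty$. Like $R$ and $\hat R$, they therefore change by at most $\epsilon$ between $g$ and $f$. Thus

$$
R(f)\le\hat R(f)+\lambda S(f)+(n+1)M\lambda^2+\Big(2+\lambda+\sum_{i=1}^n\lambda\sqrt{\frac{m_i-1}m}\Big)\epsilon .
$$

Each of the $n+1$ terms on the second line of (5) is at least $M\lambda^2$, since $(m-1)m_i\ge m(m_i-1)$ and $4m-1\ge3m$. This proves (5). $\square$

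## B Proof of Theorem 2

Replacing $f$ by $f/M$ and $\tau$ by $\tau/M^2$, we take $M=1$. We may assume that $\mathcal F_{\tau,\eta}$ is nonempty. By the law of total variance, each of its members satisfies $w\le V_{out}(f)\le1/4$.

The binomial coefficient in $p$ is at least $m+1$. If $m<15$, then $p\ge(m+1)(1-m/16)\ge1$ and there is nothing to prove. So assume $m\ge15$.

**Step 1.** For fixed $g\in\mathcal F_{\tau,\eta}$, we have $\hat V_{out}(g)\ge\frac58V_{out}(g)$ with probability at least $1-p$.

**Proof:** Use the notation of Section 2.2 for $g$. Put $u=\sqrt{V_{out}(g)}$ and $U=Y-v\ge-1$. By (2) and (4),

$$
\mathbb EU=u^2,\qquad \hat{\mathbb E}U\le\hat V_{out}(g)+\Delta^2,\qquad \mathbb EU^2=\mathbb E\big[a^2(a^2+4v)\big]\le\tfrac43u^2 .
$$

For the last inequality, let $c=\max(r,1-r)$. Then $|a|\le c$ and $v\le c(1-c)$, so $a^2+4v\le4c-3c^2\le4/3$.

Apply (1) to $u^2-U$ with $s=2u/\sqrt3$, $b=5/4$ and $\lambda=u/4$. Also apply Hoeffding's inequality [5] for averages of independent $[0,1]$-valued variables, $P(\Delta^2>y)\le2\exp(-2my)$, with $y=9u^2/128$. Together they give

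$$
\hat V_{out}(g)\ge\Big(1-\frac1{2\sqrt3}-\frac5{384}-\frac9{128}\Big)u^2\ge\frac58u^2,
$$

except with probability at most

$$
\exp\Big(-\frac{mw}{32}\Big)+2\exp\Big(-\frac{9mw}{64}\Big)
\le\frac{17}{16}\exp\Big(-\frac{mw}{32}\Big)+16\exp\Big(-\frac{mw}4\Big)\le p .
$$

The first inequality is the arithmetic–geometric mean inequality. The second uses $17/16\le\exp(1/16)$, $1-\eta\le1$, $16\le m+1$ and $w\le1/4$. $\square$

**Step 2.** With probability at least $1-N_{\tau,\eta}\,p$, every $f\in\mathcal F_{\tau,\eta}$ satisfies $\hat V_{out}(f)\ge V_{out}(f)/8$.

**Proof:** Apply Step 1 to each member of a minimal $\sqrt{w/10}$-cover. Given $f$, choose $g$ in the cover within this distance, and put $u=\sqrt{V_{out}(g)}$. Then $\|f-g\|_\infty\le u/\sqrt{10}$. Both $\sqrt{\hat V_{out}}$ and $\sqrt{V_{out}}$ are seminorms bounded by $\|\cdot\|_\infty$, so

$$
\sqrt{\hat V_{out}(f)}\ge\Big(\sqrt{\tfrac58}-\sqrt{\tfrac1{10}}\Big)u\ge0.47\,u\ge\frac{1+\sqrt{1/10}}{\sqrt8}\,u\ge\sqrt{\frac{V_{out}(f)}8}.\qquad\square
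$$

**Step 3.** On the event of Step 2, (6) holds whenever all $\hat q_i>\gamma$.

**Proof:** This step is the Cauchy–Schwarz argument of [4, 10, 1]. Put $d_i=\hat R(f|e_i)-\hat R(f)\ge-1$. Every feasible $\boldsymbol q$ satisfies

$$
\sum_iq_i\hat R(f|e_i)-\hat R(f)=\sum_i(q_i-\hat q_i)d_i\le\sqrt{2\rho'\hat V_{out}(f)}.
$$

Equality holds for $q_i^*=\hat q_i(1+\kappa d_i)$, where $\kappa=\sqrt{2\rho'/\hat V_{out}(f)}$. This vector sums to one and meets the divergence constraint with equality.

It remains to check that $q_i^*\ge\alpha$. Write $\beta=1-(n-1)\gamma$, so that $\hat q_i\le\beta$. Step 2 gives $\kappa\le1-\alpha/\beta$. Since $\alpha\le0$,

$$
q_i^*\ge\hat q_i(1-\kappa)\ge\hat q_i\,\alpha/\beta\ge\alpha.\qquad\square
$$

## C Proof of Theorem 3

Under the sampling assumption, every bounded function $\varphi$ of a labelled point satisfies $\mathbb E[\hat{\mathbb E}\varphi]=\mathbb E[\varphi(e,\mathbf z)]$, where $e\sim Q_0$. Inequality (1) involves only averaged moments, and (4) is deterministic. Hence both steps of Appendix A apply unchanged, and Theorem 1 holds.

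In particular, with probability at least $1-\delta$, (7) holds with parameter $\lambda_0$ on a minimal $\epsilon$-cover. The functional $W$ is a nonnegative quadratic form with $W(h)\le2\|h\|_\infty^2$. Passing from a member of the cover to any $f$ within distance $\epsilon$ therefore changes $\sqrt W$ by at most $\sqrt2\epsilon$. It changes each of $R$ and $\hat R$ by at most $\epsilon$. This gives the stated bound. $\square$
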